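# A Square-Root Law for Nonlinear Equations with a Stable Continuous Analogue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G\colon R^n\to R^n$ be globally Lipschitz with constant $L$, and suppose that every solution of the continuous analogue $x'=-G(x)$ satisfies $\|x(s)-x^*\|\le \nu e^{-\sigma s}\|x(0)-x^*\|$. We ask how accurately, and at what cost, $x^*$ can be found from values of $G$, given only these constants and a bound on $\|x^*\|$. Fix $\nu>1$ and let $\kappa=L/\sigma$ grow. For the usual iterations, both the magnification of errors in $G$ and the number of steps can be exponential in $\kappa$. We show that the worst-case order for the problem itself is $\exp\Theta(\sqrt\kappa)$. This is the best attainable error magnification in every dimension $n\ge2$, with constants independent of $n$. It is also the number of evaluations needed to halve the error in every fixed dimension $n\ge4$, by deterministic or randomized methods.

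## 1. Introduction

Many methods for minimization, nonlinear equations and nonlinear least squares seek a zero $x^*$ of a vector field $G$ by an iteration

$$x_{k+1}=x_k-t_kG(x_k). \tag{1.1}$$

This is Euler's method for the continuous analogue of Gavurin [5],

$$x'(s)=-G(x(s)),\qquad 0\le s<\infty. \tag{1.2}$$

Often only an approximation $\tilde G$, with an error of some size $\delta$, can be computed. This happens, for instance, when derivatives are replaced by differences.

Boggs and Dennis [1] used the stability of (1.2) to estimate the effect of such errors. If the linearization at $x^*$ decays like $\nu e^{-\sigma s}$, their bound for the limiting error of the perturbed flow is essentially $\nu\delta/\sigma$. It applies near $x^*$ and for small $\delta$. Their work suggests a more basic question. Suppose that the continuous analogue is known to converge quickly from every starting point. How much does this alone say about our ability to compute $x^*$?

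We study this question for fields with Lipschitz constant $L$ whose nonlinear flow satisfies

$$\|x(s)-x^*\|\le \nu e^{-\sigma s}\|x(0)-x^*\|\qquad\text{for all }x(0)\in R^n,\ s\ge0. \tag{1.3}$$

Put $\kappa=L/\sigma$. Simple examples show that (1.1) can behave very badly under these hypotheses. With errors of size $\delta$ it can stall at distance $\nu^{\kappa/2}\delta/L$ from $x^*$. With exact values it can need $\nu^{\kappa/4}/4$ steps to halve the error, however the $t_k$ are chosen.

The problem itself is considerably easier. We prove the following for fixed $\nu>1$ and large $\kappa$, where $c>0$ depends only on $\nu$.

(A) *Accuracy.* In every dimension, values of $G$ with error $\delta$ suffice to compute $x^*$ to within $O(\sqrt\kappa\,\nu^{\sqrt\kappa})\,\delta/\sigma$. For $n\ge2$, no method can guarantee an error below $e^{c\sqrt\kappa}\delta/\sigma$ (Corollary 4.2 and Theorem 5.3).

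(B) *Cost.* A deterministic method halves the error with $\nu^{(1+o(1))n\sqrt\kappa}$ evaluations. For $n\ge4$, every method needs $e^{c\sqrt\kappa}$ evaluations, even if it is randomized and the values are exact (Theorems 4.1 and 5.5).

The square root arises as follows. The true zero has the property that no trajectory increases its distance from it by more than the factor $\nu$. Suppose that a false candidate appears to have this property when $G$ is known to accuracy $\delta$. At distance $\nu^k\delta/L$ from the candidate, the data are reliable for a time proportional to $k$. A trajectory therefore needs that long to gain another factor $\nu$, and it needs a time proportional to $m^2$ to gain $m$ factors. By (1.3) it must escape in a time proportional to $\kappa$. Hence $m$ is at most about $\sqrt\kappa$.

Section 2 contains the definitions and the examples for (1.1). Section 3 makes the argument above precise, and Section 4 turns it into a method. Section 5 proves the lower bounds, and Section 6 returns to two of the methods considered in [1].

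The general estimates known to us under (1.3) are exponential in $\kappa$. They come from Gronwall's inequality or from converse Liapunov theorems; see Khalil [10, Theorem 4.14 and Lemma 9.2], and Guiver and Logemann [6] for the associated theory of input-to-state stability. Zhao, Zhao and Gan [13] recently showed that the degree of a polynomial Liapunov function may have to be exponential in $\kappa$, even for fixed dimension and overshoot. By (A) and (B), locating the zero is not subject to this barrier. Karafyllis and Grüne [9] study step lengths that preserve the stability of (1.2). The passage from gradient flow to gradient descent is examined in [4] and [8].

Some of our devices have older sources. Discarding regions on the evidence of short trajectories is familiar from the subdivision method of Dellnitz and Hohmann [3]. The boxes in Section 5, whose second half undoes the first, borrow the mirror symmetry of Wilson's plugs [12]. Hiding a rest point at the end of a long path goes back to Hirsch, Papadimitriou and Vavasis [7] and, for planar gradient fields, to Vavasis [11] and Bubeck and Mikulincer [2].

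## 2. Stable Continuous Analogues

All norms are Euclidean.

*Definition 2.1.* Let $L\ge\sigma>0$ and $\nu>1$. The class $\mathcal S(L,\sigma,\nu)$ consists of the $L$-Lipschitz maps $G\colon R^n\to R^n$ for which (1.3) holds with some point $x^*$.

A *method* is given $L,\sigma,\nu$ and a number $R\ge\|x^*\|$. It evaluates $G$, or an approximation to $G$, at adaptively chosen points and returns a point. It *halves the error* if this point is within $R/2$ of $x^*$.

We use three reductions without further comment. Multiplying $G$ by a positive constant scales $L$ and $\sigma$ equally. Replacing $G(x)$ by $\lambda G(x/\lambda)$ changes the unit of length and preserves the class. Adjoining coordinates that obey $x_i'=-\sigma x_i$ carries an example to any higher dimension.

Put

$$m=\lceil\sqrt\kappa\,\rceil+1,\qquad \Lambda=m\nu^m\le 3\sqrt\kappa\,\nu^{\sqrt\kappa+2}. \tag{2.1}$$

We need Gronwall's inequality in the following form. If $L=1$, $x$ solves (1.2), and a path $y$ satisfies $\|y'+G(y)\|\le\delta$, then in both directions of time

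$$\|x(s)-y(s)\|\le\big(\|x(s_0)-y(s_0)\|+\delta\big)e^{|s-s_0|}. \tag{2.2}$$

We first record the limitations of (1.1).

**THEOREM 2.2.** (i) *For $n=1$ and each $\delta>0$ there is a $G\in\mathcal S(L,\sigma,\nu)$ such that $G-\delta$ has a zero at distance $\nu^{\kappa/2}\delta/L$ from $x^*$.*

(ii) *For $n=2$ and $\kappa\ge2$ there are $G\in\mathcal S(L,\sigma,\nu)$ and $x_0$ such that* (1.1), *with arbitrary real $t_k$, needs at least $\nu^{\kappa/4}/4$ steps to halve the distance to $x^*$.*

*Proof.* For $0<\eta<1$ and $r\ge0$ let $g(r)=\min\{r,\eta+|r-1|\}$. A positive solution of $r'=-g(r)$ decreases, and

$$s-\log\frac{r(0)}{r(s)}\le\int_0^\infty\Big(\frac1{g(r)}-\frac1r\Big)dr=2\log\frac{1+\eta}{2\eta}\le 2\log\frac1\eta .$$

For $\sigma\le1$ it follows that $r(s)/r(0)\le\min\{1,\eta^{-2}e^{-s}\}\le\eta^{-2\sigma}e^{-\sigma s}$. We take $\eta=\nu^{-1/(2\sigma)}$.

For (i), let $G$ be the odd extension of $g$, with $L=1$ and $\sigma=1/\kappa$. Then $\eta=\nu^{-\kappa/2}$, and $G-\eta$ vanishes at $1$.

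For (ii), let $G(x)=g(\|x\|)x/\|x\|+Jx$, where $J$ is rotation through a right angle. Take $L=2$ and $\sigma=2/\kappa$, so that $\eta=\nu^{-\kappa/4}$. We may assume $\eta<1/2$. If $\|x\|=r$, every point $x-tG(x)$ has norm at least

$$r^2\big/\sqrt{r^2+g(r)^2}\ \ge\ r-g(r)^2/(2r).$$

This is at least $1$ when $r\ge1+\eta$, and at least $r-4\eta^2$ when $|r-1|\le\eta$. Starting from $\|x_0\|=1$, we get $\|x_k\|\ge1-4k\eta^2>1/2$ for all $k\le1/(4\eta)$. ∎

Part (i) also shows that a residual $\|G(x)\|$ which is exponentially small in $\kappa$ need not place $x$ near $x^*$. A different test is required.

## 3. Sensitivity of the Zero

Take $L=1$, so that $\sigma=1/\kappa$. We divide time into windows of increasing length by setting

$$s_0=0,\qquad s_{k+1}=s_k+\tau_k,\qquad \tau_k=2k\log\nu+1\qquad(0\le k<m).$$

Thus $e^{\tau_k/2}=\sqrt e\,\nu^k$.

**LEMMA 3.1.** *Let $G\in\mathcal S(1,\sigma,\nu)$, let $x$ solve* (1.2) *with $x(0)=z$, and put $D_k=\|x(s_k)-z\|$. If*

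$$D_{k+1}\le\nu D_k+\nu^{k+1}b\qquad(0\le k<m),$$

*then $\|z-x^*\|\le2\kappa\Lambda b$.*

*Proof.* Since $D_0=0$, induction gives $D_k\le k\nu^kb$. Also

$$s_m=m(m-1)\log\nu+m\ge\kappa\log\nu+1.$$

By (1.3),

$$\|z-x^*\|\le D_m+\|x(s_m)-x^*\|\le\Lambda b+e^{-1/\kappa}\|z-x^*\|.$$

The result follows because $1-e^{-1/\kappa}\ge1/(2\kappa)$. ∎

**THEOREM 3.2.** *Let $G\in\mathcal S(L,\sigma,\nu)$, and let $\tilde G$ be Lipschitz with $\sup\|G-\tilde G\|\le\delta$. Suppose that every solution of $y'=-\tilde G(y)$ satisfies $\|y(s)-\tilde x\|\le\nu\|y(0)-\tilde x\|$ for $s\ge0$. Then*

$$\|\tilde x-x^*\|\le8\Lambda\delta/\sigma .$$

*Proof.* Take $L=1$, and let $x$ solve (1.2) with $x(0)=\tilde x$. On $[s_k,s_{k+1}]$, let $y$ be the solution of $y'=-\tilde G(y)$ that agrees with $x$ at the midpoint. By (2.2), $x$ and $y$ differ by at most $2\nu^k\delta$ at both ends. Therefore

$$D_{k+1}\le\nu(D_k+2\nu^k\delta)+2\nu^k\delta,$$

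and Lemma 3.1 applies with $b=4\delta$. ∎

In particular, the bound holds for the zeros of any two members of the class. It does not depend on the dimension.

## 4. An Exclusion Method

We now drop every assumption on $\tilde G$ except its accuracy. It need not be continuous or have a zero. The method integrates many short arcs and rejects each candidate from which some arc recedes by more than the factor $\nu$.

Take $L=1$ and put $d=R/(104\kappa\Lambda)$. Let $\Omega$ be the closed ball of radius $4\nu R$ about the origin. Every point of $R^n$ is within $d$ of the lattice $(2d/\sqrt n)Z^n$. Let $\mathcal P$ be the set of lattice points of norm at most $4\nu R+d$.

1. Evaluate $\tilde G$ on $\mathcal P$. For $x\in\Omega$, let $\hat G(x)$ be the value at a nearest point of $\mathcal P$.

2. For each $p\in\mathcal P$ and $0\le k<m$, apply Euler's method to $x'=-\hat G(x)$ from $p$, forward and backward for time $\tau_k/2$, with steps at most $d/(6\nu R)$. Discard the pair $(p,k)$ if any vertex lies outside $\Omega$. Otherwise call the forward and backward end points $p_k^+$ and $p_k^-$.

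3. Return any $z\in\mathcal P$ with $\|z\|\le R+d$ such that, for every retained pair,

$$\|p_k^+-z\|\le\nu\|p_k^--z\|+12\nu^{k+1}d. \tag{4.1}$$

**THEOREM 4.1.** *Let $G\in\mathcal S(L,\sigma,\nu)$ and $\|x^*\|\le R$. If $\|\tilde G-G\|\le\sigma R/(104\Lambda)$ at the points evaluated, then the method returns a point within $R/2$ of $x^*$. It uses at most*

$$Q=(1200\,\kappa\nu\Lambda)^n$$

*evaluations, and a number of arithmetic operations polynomial in $Q$.*

*Proof.* With $L=1$ the evaluation error is at most $d$. On $\Omega$ we therefore have $\|\hat G-G\|\le2d$ and $\|\hat G\|\le6\nu R$. Each Euler segment has length at most $d$. Hence each polygon $y$ satisfies $\|y'+G(y)\|\le3d$ as long as its vertices remain in $\Omega$.

We first show that some point passes the test. By (2.2), for a retained pair the points $p_k^\pm$ are within $5\nu^kd$ of the ends of the exact trajectory through $p$. Apply (1.3) to that trajectory. If $z$ is a lattice point within $d$ of $x^*$, we obtain

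$$\|p_k^+-z\|\le\nu\big(\|p_k^--z\|+6\nu^kd\big)+6\nu^kd,$$

which implies (4.1).

Now let $z$ be any point that passes, and let $x$ solve (1.2) with $x(0)=z$. By (1.3), $\|x(s)\|\le3\nu R+\nu d$ for $s\ge0$. For each $k$ choose $p\in\mathcal P$ within $d$ of $x(s_k+\tau_k/2)$. By (2.2) and induction over the vertices, the polygons from $p$ stay within $7\nu^kd$ of $x$ throughout $[s_k,s_{k+1}]$. Since $8\nu^md\le R$, they stay in $\Omega$, and $(p,k)$ is retained. Thus (4.1) gives

$$D_{k+1}\le\nu(D_k+7\nu^kd)+12\nu^{k+1}d+7\nu^kd\le\nu D_k+26\nu^{k+1}d.$$

Lemma 3.1 yields $\|z-x^*\|\le52\kappa\Lambda d=R/2$.

The lattice cubes centered on $\mathcal P$ lie in a ball of radius $5\nu R$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so $\mathcal P$ has at most $(11\nu R/d)^n\le Q$ points. The numbers of polygons, Euler steps and tests are all polynomial in $Q$. ∎

The long trajectory from $z$ appears only in the proof. The method never computes it.

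**COROLLARY 4.2.** *Let $G\in\mathcal S(L,\sigma,\nu)$, $\|x^*\|\le R$ and $0<\rho<R$. Suppose that $\|\tilde G-G\|\le\delta$ within distance $6\nu R$ of $x^*$. Then $Q\lceil\log_2(R/\rho)\rceil$ evaluations of $\tilde G$ suffice to find $z$ with*

$$\|z-x^*\|\le\max\{\rho,\ 104\Lambda\delta/\sigma\}.$$

*Proof.* While $R$ exceeds the right side, apply Theorem 4.1, move the origin to the point returned, and halve $R$. All evaluations lie in the stated ball. ∎

## 5. Lower Bounds

Fix $\nu>1$ and put $\epsilon=\min\{1/100,(\nu-1)/13\}$. In this section $C$ and $c$ denote positive constants depending only on $\nu$, and $M$ is an integer that is sufficiently large in terms of $\nu$.

### 5.1. A planar system steered by very small forces

Think of $u$ as a position and $y=u'$ as a velocity. The zero will be $(a,0)$, where $a\in[-1,1]$, and we write $w=u-a$. We scatter boxes through the plane. Each box squeezes trajectories together, displaces them slightly, and then undoes the squeeze. The displacement is thereby magnified enough to raise or lower the speed. Its sign is the only feature of a box that depends on $a$.

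*The boxes.* For $j\in Z$ let $y_j=(1+\epsilon)^j$ and $\ell_j=\epsilon^2y_j/4$. A box of level $j$ is a rectangle with a base of length $\ell_j/100$ and vertical range

$$[(1-\epsilon/2)y_j,\ (1+3\epsilon/2)y_j].$$

The middle half of this range is $[y_j,y_{j+1}]$. The ranges of levels that differ by three or more are disjoint.

For each $j$, partition the $u$-axis into intervals of length $\ell_j$, and divide each interval into 100 equal parts. Go through the countably many intervals in any order. In each, choose as a base one part that misses the bases already chosen at levels $j\pm1$ and $j\pm2$. This is possible because at most 12 such bases meet the interval, and each meets at most three parts.

The resulting boxes have disjoint interiors, and every interval of length $2\ell_j$ contains a base of level $j$. Boxes in the lower half-plane are obtained by the reflection $(u,y)\mapsto(-u,-y)$.

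*The signs.* Let $a_j=a$ for $j<0$ and $a_j=0$ for $j\ge0$. A box of level $j$ with center $(u_c,y_c)$ receives the sign $\zeta=+1$ if

$$y_c\big(u_c-a_j+3y_c/(2\epsilon)\big)<0,$$

and $\zeta=-1$ otherwise. At any point $(u,y)$ of the box, the quantity in parentheses differs from $w+3y/(2\epsilon)$ by at most $3y_j<|y|/(2\epsilon)$. Hence a box containing $(u,y)$ has

$$\zeta=-1\ \text{ if }\ w\operatorname{sgn}y\ge-|y|/\epsilon,\qquad \zeta=+1\ \text{ if }\ w\operatorname{sgn}y\le-2|y|/\epsilon. \tag{5.1}$$

*The field in a box.* Give an upper box increasing affine coordinates $(\alpha,\beta)\in[0,1]\times[-1,1]$. Let $A(\alpha)$ be $2\log M$ times a fixed smooth function with values in $[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[1/3,2/3]$.

Divide $[1/3,2/3]$ into $M$ equal *slots*, and select a slot number $i$, the same for all boxes. Let $K(\alpha)$ be the tent function on slot $i$ with integral $M^{-2}$. Its height is $6/M$ and its Lipschitz constant is 36. Put

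$$V(\beta)=\operatorname{sgn}(\beta)\min\{|\beta|,1-|\beta|\},\qquad W(\beta)=\min\{1,2-2|\beta|\}.$$

Define $h(u,y)$ in the box by requiring that $dy/du=h$ be the equation

$$d\beta/d\alpha=-A'(\alpha)V(\beta)+\zeta K(\alpha)W(\beta). \tag{5.2}$$

In a lower box use the same formula at $(-u,-y)$, with that box's own sign. Outside the boxes let $h=0$.

The function $h$ vanishes on the boundary of each box. It satisfies $|h|\le C\log M$ and, almost everywhere, $\|\nabla h\|\le C(\log M)/|y|$. Consequently $yh(u,y)$ is Lipschitz on $R^2$ with constant $C\log M$.

**LEMMA 5.1.** *Let $u'=y$ and $y'=yh(u,y)+E(s)$ on an interval $[t_0,t_1]$ on which $y\ne0$. Suppose that all boxes met have the same sign $\zeta$, and that $\zeta yE\ge0$. Then*

$$\zeta\log\frac{|y(t_1)|}{|y(t_0)|}\ge\frac{t_1-t_0}{2\epsilon}-6\epsilon .$$

*Proof.* By reflection we may assume $y>0$ and use $u$ as the independent variable. Let $h_0$ be $h$ with the term containing $K$ removed. Without that term, the solution operator of (5.2) is the flow of $-V$ for time $A(\alpha)$, which is the identity at $\alpha=1$. Each solution of $dy/du=h_0$ therefore has one constant height $\xi$ outside the boxes. Label every point by the height $\xi$ of the solution through it. The vertical ranges of the boxes give $|\log(y/\xi)|\le2\epsilon$.

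Suppose that $\zeta=+1$. Our trajectory satisfies $dy/du\ge h_0$, so $\xi$ is nondecreasing along it by the comparison principle.

Consider a solution of (5.2) that starts with $|\beta|\le1/2$. By $\alpha=1/3$ its value has been multiplied by $M^{-2}$. The slot then adds $M^{-2}$, so the value at $\alpha=2/3$ is at least $M^{-2}/2$. It therefore ends with $\beta\ge1/2$. By comparison, $\xi$ cannot remain in $[y_j,y_{j+1})$ while $u$ crosses a base of level $j$. Hence the time that $\xi$ spends in this interval is at most $2\ell_j/(y_j/2)=\epsilon^2$.

It follows that $\xi$ visits at least $(t_1-t_0)/\epsilon^2$ such intervals. So $\log\xi$ increases by at least

$$\big((t_1-t_0)/\epsilon^2-2\big)\log(1+\epsilon)\ge(t_1-t_0)/(2\epsilon)-2\epsilon.$$

Passing from $\xi$ to $y$ loses at most $4\epsilon$. For $\zeta=-1$, reverse the inequalities and use the intervals $(y_j,y_{j+1}]$. ∎

The boxes cannot change the sign of $y$. For that purpose we add a weak force near the $u$-axis. Put

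$$\chi(u)=\min\{1,M|w|\},\qquad \Delta(u)=M^{-21}(1+|u|)\chi(u).$$

Then $\Delta$ is 1-Lipschitz and $M^{-21}|w|\le\Delta\le|w|/M$. For a measurable signal $\gamma(s)\in[-1,1]$, consider

$$u'=y,\qquad y'=yh(u,y)+\gamma(s)\,(\Delta(u)-|y|)_+ . \tag{5.3}$$

Let $r=(w^2+y^2)^{1/2}$, $T=3\log M$ and $\sigma_M=\epsilon/(11T)$. The next lemma shows that the signal need only point toward $a$ from time to time.

**LEMMA 5.2.** *Suppose that a solution of* (5.3) *has the following property.*

(P) *Whenever $D/4\le|w|\le2D$ on an interval of length $10T$, for some $D>0$, we have $\gamma=-\operatorname{sgn}w$ on a subinterval of length $T$.*

*Then $r(s)\le(1+11\epsilon)e^{-\sigma_Ms}r(0)$ for all $s\ge0$.*

*Proof.* Let $D=r(0)$, which we may assume is positive. Let $S=11T$, and write $E$ for the last term in (5.3).

*Step 1: the distance grows little on $[0,S]$.* We argue up to the first time, if there is one, at which $|w|=2D$. Where $|y|\ge2\epsilon D$ we have $E=0$, and the boxes have sign $-1$ by (5.1). Apply Lemma 5.1 from the last time at which $|y|\le2\epsilon D$, or from time $0$ if there is none. This gives

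$$|y(s)|\le e^{6\epsilon}\max\{|y(0)|e^{-s/(2\epsilon)},\ 2\epsilon D\}\le|y(0)|+7\epsilon D. \tag{5.4}$$

Suppose next that $w(s)>0$. Let $t_0$ be the last earlier zero of $w$, or $0$ if there is none. On $[t_0,s]$, wherever $y\ge2D/M$ we again have $E=0$ and boxes of sign $-1$. In the same way,

$$y(t)\le e^{6\epsilon}\max\{|y(t_0)|e^{-(t-t_0)/(2\epsilon)},\ 2D/M\}\qquad(t_0\le t\le s).$$

Integrating, and using (5.4) and the fact that $S/M$ is small, we get $w(s)\le|w(0)|+3\epsilon D$. The case $w(s)<0$ is symmetric. Thus $|w|$ does not reach $2D$, and

$$r(s)\le(1+9\epsilon)D\qquad(0\le s\le S). \tag{5.5}$$

*Step 2: the distance is halved at some time in $[0,S]$.* Suppose not. By (5.4), $|y|\le3\epsilon D$ on $[1,S]$, so $D/4\le|w|\le2D$ there. By symmetry assume $w<0$. Property (P) gives an interval of length $T$ on which $\gamma=1$. On this interval $E\ge0$ and $E\ge M^{-21}D/4-|y|$.

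Put $\eta=M^{-22}D$. While $y<0$, the boxes have sign $-1$ and $yE\le0$. By Lemma 5.1, we have $y\ge-\eta$ after a time at most $\log M$.

When $|y|\le\eta$,

$$y'\ge M^{-21}D/4-C\eta\log M\ge M^{-21}D/8.$$

So $y$ reaches $\eta$ within one more unit of time, and it does not fall below $\eta$ again.

While $0<y\le\epsilon D/8$, the boxes have sign $+1$ and $yE\ge0$. By Lemma 5.1, $y$ reaches $\epsilon D/8$ within a further time $\log M$. By the same lemma it then stays above $e^{-6\epsilon}\epsilon D/8\ge\epsilon D/10$.

After a further time $20/\epsilon$, therefore, $w$ has increased by at least $2D$. The total time used is less than $T$. This contradicts $-2D\le w\le-D/4$.

*Step 3.* Restart the argument each time the distance is halved. Together with (5.5), this gives

$$r(s)\le(1+9\epsilon)2^{-\lfloor s/S\rfloor}D\le(1+9\epsilon)e^{\epsilon}e^{-\epsilon s/S}D,$$

which implies the assertion. ∎

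### 5.2. The limit of accuracy

**THEOREM 5.3.** *For each $\nu>1$ there are $c,\kappa_0>0$ with the following property. If $n\ge2$, $L/\sigma=\kappa\ge\kappa_0$ and $\delta>0$, then there are $G_1,G_2\in\mathcal S(L,\sigma,\nu)$ with $\sup\|G_1-G_2\|\le\delta$ whose zeros satisfy*

$$\|x_1^*-x_2^*\|\ge2e^{c\sqrt\kappa}\,\delta/\sigma .$$

*Proof.* Put $\gamma=-\operatorname{sgn}w$ in (5.3). Since $\Delta(a)=0$, the resulting planar field is Lipschitz with constant $C\log M$. Property (P) is automatic, so (1.3) holds with rate $\sigma_M$.

The ratio of the Lipschitz constant to $\sigma_M$ is at most $C_1\log^2M$, with $C_1$ depending only on $\nu$. Choose

$$M=\big\lfloor\exp\sqrt{\kappa/C_1}\big\rfloor . \tag{5.6}$$

Then the field belongs to $\mathcal S(\kappa\sigma_M,\sigma_M,\nu)$.

Let $G_1$ and $G_2$ correspond to $a=1$ and $a=-1$, with the same slot. Their signs differ only in boxes of negative level, where $|y|\le2$ and the term containing $K$ contributes at most $C/M$. The last terms in (5.3) agree for $|u|\ge2$, and are at most $3M^{-21}$ in modulus elsewhere. Hence $\sup\|G_1-G_2\|\le C/M$, while the zeros are at distance $2$. Since $M\sigma_M/C\ge e^{c\sqrt\kappa}$ for large $\kappa$, rescaling completes the proof. ∎

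A method supplied with $\tilde G=G_1$ cannot tell which of these two fields is the true one. For one of them its error is at least $e^{c\sqrt\kappa}\delta/\sigma$, however many evaluations it makes. With Corollary 4.2, this proves (A).

### 5.3. A clock whose rest points are hard to find

With exact values the planar problem is easy, because the sign of $y'$ on the $u$-axis permits bisection. To prevent this we let a clock alternate the signal between $+1$ and $-1$, independently of $a$. An autonomous clock whose field points inward at infinity must have a rest point, and there the correct signal has to be supplied openly. We arrange that such places are hard to find.

**LEMMA 5.4.** *There is a random triple of maps $B\colon R^2\to R^2$, $\theta\colon R^2\to R$ and $\omega\colon R^2\to[0,1]$ with the following properties.*

(i) *$B$ is $C$-Lipschitz and $\|B(v)-v\|\le C$. The maps $\theta$ and $\omega$ are $M^{17}$-Lipschitz.*

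(ii) *Along any solution of $v'=-B(v)$ on an interval of length at most $M$, either $\omega(v)=1$ throughout or $\frac{d}{ds}\theta(v)=-1$ throughout.*

(iii) *A deterministic procedure that makes $N\le M/2$ adaptive evaluations of $(B,\theta)$ evaluates at a point where $\omega\ne0$ with probability at most $4N/M$.*

*Proof.* We cut a narrow random valley into a quadratic. Let $\phi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in Z}\phi(t-j)=1$. For a large integer constant $j_0$ put

$$Y(t)=\sum_{j>j_0}Y_j\,\phi(t-j),$$

where the $Y_j$ are independent and uniform on $[0,1]$. The bounds on $Y'$ and $Y''$ do not depend on $j_0$.

Let $\psi$ be smooth and even, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, with $\psi'<0$ in between. Let $H\ge0$ be smooth, supported in $[-2,M+1]$, nondecreasing on $(-\infty,M]$ and equal to $(t+2)^2$ on $[-1,M]$, with $H,|H'|,|H''|\le CM^2$. Define

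$$f(z)=\tfrac12\|z\|^2-H(z_1)\,\psi\big(M(z_2-Y(z_1))\big).$$

Call the set $|z_2-Y(z_1)|<1/M$ the *valley*. We claim that

$$\|\nabla f(z)\|\ge1/(4M)\quad\text{unless $z$ is in the valley and }z_1>M. \tag{5.7}$$

If $z_1\le j_0$, then $Y=Y'=0$ and $|\partial_2f|\ge|z_2|$. If in addition $|z_2|\le1/(4M)$, then $\partial_1f=z_1-H'(z_1)\le-1$. If $z_1>j_0$ and $z$ is outside the valley, then $\nabla f=z$.

There remains the part of the valley with $j_0<z_1\le M$, where $|z_2|\le2$. If the value of $\psi$ lies in $[1/3,2/3]$, then $|\partial_2f|\ge cM-2$. Otherwise

$$|\partial_1f+Y'\partial_2f|=|z_1(1-2\psi)+z_2Y'-4\psi|\ge j_0/3-C.$$

This proves (5.7) when $j_0$ is large enough.

Let $\hat f(v)=f(2Mv)/(4M^2)$. Then $\hat f(v)\le\|v\|^2/2$, with equality for $\|v\|\ge1$. Also $\|\hat f''\|\le CM^4\le M^5$, and $\|\nabla\hat f\|\le M^5$ for $\|v\|\le2$. Put $P(t)=\max\{M^{-12},\min\{2t,4t-4\}\}$, and let $[t]$ denote the point of $[0,1]$ nearest to $t$. Define

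$$B=\frac{P(\hat f)\,\nabla\hat f}{\max\{\|\nabla\hat f\|^2,M^{-6}\}},\qquad \theta=\int_0^{\hat f}\frac{dt}{P(t)},\qquad \omega=\big[3-M^3\|\nabla\hat f\|\big].$$

For $\|v\|\le\sqrt2$ we have $P(\hat f)=M^{-12}$. There $\|B\|\le M^{-9}$, and $B$ has Lipschitz constant at most $M^{-12}M^6M^5$. For $\|v\|\ge1$ we have $B=P(\|v\|^2/2)v/\|v\|^2$, which equals $v$ for $\|v\|\ge2$. These facts and the bounds on $\hat f$ give (i).

If $\|\nabla\hat f\|\ge M^{-3}$ throughout the interval in (ii), then $\frac d{ds}\theta=-1$. Otherwise the solution passes through a point of the unit disk where $\|\nabla\hat f\|<M^{-3}$. In time $M$, forward or backward, it moves at most $M^{-8}$. So $\|\nabla\hat f\|\le2M^{-3}$ and $\omega=1$ throughout. This proves (ii).

For (iii), use the coordinates $z=2Mv$ and let each evaluation reveal $f$ and $\nabla f$. Call the $k$th evaluation *lucky* if it lies in the valley and has $z_1>j_0+k$. If it is not lucky, its result is determined by the $Y_j$ with $j\le j_0+k$.

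Up to the first lucky evaluation, the $k$th point is thus given by a fixed function of the $Y_j$ with $j<j_0+k$. If that point has $z_1>j_0+k$, then $Y(z_1)$ is a convex combination of two later $Y_j$. Conditionally on the earlier ones, its density is at most $2$. The probability that the $k$th evaluation is the first lucky one is therefore at most $4/M$. By (5.7), and since $j_0+N\le M$, any evaluation with $\omega\neq0$ is lucky. ∎

### 5.4. The number of evaluations

**THEOREM 5.5.** *For each $\nu>1$ there are $c,\kappa_0>0$ with the following property. Let $n\ge4$, $L/\sigma=\kappa\ge\kappa_0$ and $R>0$. Suppose that a randomized method makes at most $N$ exact evaluations and halves the error with probability at least $2/3$ for every $G\in\mathcal S(L,\sigma,\nu)$ with $\|x^*\|\le R$. Then $N\ge e^{c\sqrt\kappa}$.*

*Proof.* Take $R=1$ and $x=(u,y,v)\in R\times R\times R^2$. Choose independently the clock of Lemma 5.4, a uniform $a\in[-1,1]$, and a uniform slot number $i$.

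Write $F(v)=B(v)-v$. Let $q(v)$ be the point of $[-1,1]$ nearest to $2\sin(\theta(M^2v)/T)$. With $[\,\cdot\,]$ as above, put

$$\lambda(u,v)=\max\big\{\omega(M^2v),\ [9-M|w|],\ [|u|-1]\big\},\qquad \gamma(u,v)=(1-\lambda)q(v)-\lambda\operatorname{sgn}w .$$

Thus the signal comes from the clock where $\lambda=0$, and it points toward $a$ where $\lambda=1$. Let $x'=-G(x)$ be the system

$$\begin{aligned}u'&=y,\\ y'&=yh(u,y)+\gamma(u,v)\,(\Delta(u)-|y|)_+,\\ v'&=-v-\chi(u)M^{-2}F(M^2v).\end{aligned} \tag{5.8}$$

It vanishes at $x^*=(a,0,0)$.

*The Lipschitz constant.* On each side of the hyperplane $w=0$, the function $\gamma$ is $M^{20}$-Lipschitz. It is constant on $u\ge2$ and on $u\le-2$, while $\Delta\le3M^{-21}$ for $|u|\le2$. Moreover $\Delta=0$ on the hyperplane. So the term containing $\gamma$ is $C$-Lipschitz. The last equation is $C$-Lipschitz by Lemma 5.4(i). Hence $G$ has Lipschitz constant at most $C\log M$.

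*Stability.* We verify (P). Suppose that $D/4\le|w|\le2D$ on an interval of length $10T$, so that $w$ has constant sign there.

If $\chi<1$ at some time, then $D<4/M$. In that case $|w|\le8/M$ and $\lambda=1$ throughout.

Otherwise $M^2v$ solves the clock equation, and Lemma 5.4(ii) applies. Either $\lambda=1$ throughout, or $\theta(M^2v)/T$ sweeps an interval of length $10>2\pi+1$ at speed $1/T$. In the latter case $q=-\operatorname{sgn}w$ on a subinterval of length $T$. There $\gamma=-\operatorname{sgn}w$, whatever the value of $\lambda$.

Thus (P) holds, and Lemma 5.2 gives $r(s)\le(1+11\epsilon)e^{-\sigma_Ms}r(0)$. Since $\|\chi M^{-2}F\|\le C|w|/M\le\epsilon r$, variation of constants gives

$$\|v(s)\|\le e^{-\sigma_Ms}\big(\|v(0)\|+2\epsilon r(0)\big).$$

Therefore (1.3) holds with rate $\sigma_M$ and constant $1+13\epsilon\le\nu$. Choose $M$ by (5.6), enlarging $C_1$ if necessary. Every realization of $G$ then belongs to $\mathcal S(\kappa\sigma_M,\sigma_M,\nu)$.

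*The information in the evaluations.* Define $G^0$ from (5.8) by deleting $K$ and replacing $\chi$, $\lambda$ and $\operatorname{sgn}w$ by $1$, $[|u|-1]$ and $\operatorname{sgn}u$, respectively. This field does not depend on $a$ or $i$. One evaluation of it requires one evaluation of $(B,\theta)$. We have $G(x)=G^0(x)$ unless one of the following occurs:

(a) $(u,y)$ lies in the interior of slot $i$ of some box;

(b) $|u-a|<9/M$;

(c) $\omega(M^2v)\ne0$.

Suppose that $N\le M/100$. Fix the random choices of the method, and run it on $G^0$ for at most $N$ evaluations. Its evaluation points and its answer are independent of $a$ and $i$. For each point, (a) has probability at most $1/M$ and (b) has probability at most $9/M$. By Lemma 5.4(iii), the probability that (c) ever occurs is at most $4N/M$. So the runs on $G$ and $G^0$ coincide except with probability at most $14N/M$.

An answer that is independent of $a$ lies within $1/2$ of $x^*$ with probability at most $1/2$. The average probability of success on $G$ is thus at most $0.5+0.14<2/3$. This remains true after averaging over the method's random choices, contrary to the hypothesis. Hence $N>M/100$, and (5.6) completes the proof. ∎

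Theorems 4.1 and 5.5 together prove (B).

## 6. Application to Specific Methods

### 6.1. Finite-difference Levenberg-Marquardt

Let $F$ now denote the residual of a least squares problem, and suppose that $F'$ is Hölder continuous of order $\alpha$ on bounded sets. For fixed $\mu>0$ put

$$G=(\mu I+F'^TF')^{-1}F'^TF.$$

Let $\tilde G$ result from replacing $F'$ by difference quotients with step vector $p$. The estimates in the proof of [1, Theorem 2.5] give $\|G-\tilde G\|\le\beta\|p\|^\alpha$ on any bounded set, for small $p$ and a suitable $\beta$.

If $G\in\mathcal S(L,\sigma,\nu)$, Corollary 4.2 therefore locates $x^*$ to within

$$104\,\Lambda\,\beta\|p\|^\alpha/\sigma ,$$

where $\beta$ refers to the ball of radius $6\nu R$ about $x^*$. No good starting point is required. The same holds for every rule that is strongly consistent on this ball in the sense of [1]. Up to a constant, the passage from the local theory to the global one replaces the factor $\nu$ by $\Lambda$. For general fields and general errors, Theorem 5.3 shows that a factor $e^{c\sqrt\kappa}$ cannot be avoided.

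### 6.2. Steepest descent

The example in Theorem 2.2(i) is a gradient field, so perturbed steepest descent can stall exponentially far from $x^*$ in units of $\delta/L$. The zero of a gradient field is nevertheless well conditioned.

**THEOREM 6.1.** *If $\nabla f_1,\nabla f_2\in\mathcal S(L,\sigma,\nu)$ and $\sup\|\nabla f_1-\nabla f_2\|\le\delta$, then $\|x_1^*-x_2^*\|\le2\log(2\nu)\,\delta/\sigma$.*

*Proof.* Let $S=\log(2\nu)/\sigma$ and $D=\|x_1^*-x_2^*\|$. The gradient flow of $f_1$ from $x_2^*$ travels at least $D/2$ in time $S$. Hence

$$f_1(x_2^*)-f_1(x_1^*)\ge\int_0^S\|x'\|^2ds\ge D^2/(4S).$$

Add the same inequality with the indices exchanged. Since $f_1-f_2$ is $\delta$-Lipschitz, we obtain $D^2/(2S)\le\delta D$. ∎

Thus Theorem 5.3 depends on allowing fields that are not gradients. The examples of Section 5 are also only Lipschitz, and we make no claim for classes with bounded higher derivatives. We have not determined the best constants in the exponents, the sharp dependence of the cost on $n$, or the cost with exact values in dimensions two and three.
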